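# Learning to Ration Vaccines on Networks at an Infinite Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

I study a planner who uses a pilot experiment on $n$ units to ration a vaccine on a different, arbitrarily large contact network, and who counts every infection that ever occurs. Contagion follows a monotone threshold model with finitely many types, which includes the Reed–Frost SIR epidemic. Degrees are bounded, the doses cover a fixed share of the population, and the pilot covers every combination of type, treatment and exposure.

Suppose that the network lies in a $d$-dimensional lattice and that the vaccine lowers the per-contact risk below the reciprocal of the maximum degree. Then the minimax regret is $n^{-1/(d+1)}$ up to logarithms. It is $n^{-1/2}$ up to logarithms if every infection probability is zero or bounded away from zero. Both rates are uniform in the size of the target population and in the horizon, and both are attained by maximizing welfare at upper confidence bounds for the infection probabilities. Yet welfare itself has no uniformly consistent estimator, and for $d\ge2$ plug-in empirical welfare maximization has uniform regret bounded away from zero.

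For a fully protective vaccine, I characterize the network families, closed under deleting units, on which uniform regret can vanish at every budget share. They are the hyperfinite families. If infection probabilities are zero or bounded away from zero, they are the families that contain no expanders.

## 1 Introduction

When a vaccine is scarce, as in recent Ebola outbreaks, an allocation is judged by how many people are eventually infected. That number is hard to predict. Near an epidemic threshold, a change in transmission too small for a trial to detect can decide whether an outbreak dies out or covers a region. This paper asks whether a planner can nevertheless learn a nearly optimal allocation from a trial.

I adopt the decision problem of Ananth (2021). A planner observes an experiment on $n$ units in a pilot village and allocates $B$ doses among $J$ units in a target village. For networks on a latent lattice, Ananth bounds the regret of empirical welfare maximization (EWM) by a multiple of $n^{-1/2}$. The bound requires a finite horizon. It is also proportional to the number of feasible allocations, which is exponential in $J$ when a fixed share is treated. The infinite horizon is excluded there, and a lower bound for the epidemic model is left open.

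I allow any horizon, any $J$ and any initial outbreak, and I compare the planner with the best of all feasible allocations. The disease follows a monotone threshold model in which outbreaks can cross the entire network. I maintain bounded degrees, a fixed positive budget share and overlap in the pilot. There are three main findings.

First, suppose that the network lies on a $d$-dimensional lattice and that the vaccine satisfies a herd immunity condition. The minimax regret is then $n^{-1/(d+1)}$ up to logarithms. The slow rate is caused by routes of infection too rare to appear in the pilot. If these are excluded, the rate is $n^{-1/2}$ up to logarithms. In both cases, the pilot size needed for a given regret does not grow with the target population.

Second, these rates cannot be reached by estimating welfare and then maximizing it. On the same networks, welfare has no uniformly consistent estimator. For $d\ge2$, plug-in EWM has uniform regret at least $1/30$ for every $n$. The rates are attained by a pessimistic rule, which inflates the estimated infection probabilities before it optimizes.

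Third, for a fully protective vaccine, I determine which networks permit learning. Among families closed under deleting units, uniform regret can vanish at every budget share exactly when the networks can be cheaply cut into bounded pieces. If rare routes are excluded, it can vanish exactly when the family contains no expanders.

The upper bounds rest on one observation: the welfare of a given allocation can jump, but the *optimal* welfare cannot. On a lattice, the planner can free doses by withdrawing them from a small neighborhood and vaccinating only its border. This bounds the shadow price of a dose. The freed doses can then offset estimation error, either as random vaccinations or as firebreaks.

Section 2 reviews earlier work. Sections 3 to 6 describe the decision problem, the networks, the contagion and the experiment. Section 7 defines the rule and Section 8 states the results. Section 9 treats continuous covariates and Section 10 concludes. The appendix contains the proofs.

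## 2 Literature Review

The first related literature concerns statistical treatment rules. Manski (2004), Kitagawa and Tetenov (2018) and Athey and Wager (2021) bound regret without spillovers. Viviano (2025) allows spillovers within local neighborhoods. Kitagawa and Wang (2023) allocate vaccines on an SIR network with a one-period objective. Ananth (2021) allows a finite horizon. Its revision (Ananth 2026) allows graphon networks, but keeps the finite horizon and has bounds that grow with the target population. These analyses bound regret by the error in estimated welfare, and that error does not vanish in my setting.

The second literature concerns pessimism. Optimizing against a confidence set is an established idea; see Manski (2021), Jin, Yang and Wang (2021) and Chernozhukov, Lee, Rosen and Sun (2025). The usual guarantee is the width of a confidence interval for the welfare of an optimal policy. I instead bound the change in the optimal value, allowing the allocation to change with the parameters.

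The third literature concerns contagion. The threshold representation comes from Sellke (1983) and Kempe, Kleinberg and Tardos (2003). Chen et al. (2016) bound the effect of parameter errors on the spread of a cascade, with bounds that grow with the network. Babay et al. (2022) study vaccination with known parameters. It is classical that random immunization acts like a proportional reduction in transmission (see Pastor-Satorras and Vespignani 2002), and Lemma 2 is a version of this fact.

I also borrow several tools. Shifted grids are due to Hochbaum and Maass (1985). Bounding the sensitivity of an event by the square root of the volume it depends on goes back to Chayes et al. (1986). Hyperfinite graph families were introduced by Elek (2007) and play a related role in property testing (Newman and Sohler 2013). The recursive separator argument is standard (Lipton and Tarjan 1980; Böttcher et al. 2010). To my knowledge, the continuity theorem, the minimax rates and the characterizations below are new.

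## 3 Setup

### 3.1 Decision Problem

The target population is a set $V$ of $J$ units on an undirected contact network with degrees at most $\Delta$, where $\Delta\ge2$. Let $N_j$ denote the neighbors of $j$. For $U\subseteq V$, let $\partial U$ be the set of units outside $U$ with a neighbor in $U$. Let $U^w$ be the set of units within $w$ links of $U$.

Unit $j$ has a type $X_j$ in a finite set $\mathcal X$. The planner observes the network, the types and the initially infected set $I_0$. She chooses an allocation $T\in\{0,1\}^V$ with $|T|=\sum_jT_j\le B$.

Let $I_s$ be the set of units infected by period $s$, and let $I_\infty=\bigcup_sI_s$. The law of these sets depends on an unknown response function $f$, defined in Section 5. For a horizon $\kappa\in\{1,2,\dots,\infty\}$, the loss and the optimal loss are

$$L(T;f)=\frac{\mathbb E|I_\kappa|}{J},\qquad L^*(f)=\min_{|T|\le B}L(T;f).$$

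Welfare is $1-L$.

*Running example: a road.* There are $J$ houses along a road, and the first is infected. An untreated house with an infected neighbor catches the disease with probability $p$. With $\kappa=\infty$ and no treatment, the loss is $J^{-1}\sum_{i=0}^{J-1}p^i$. This equals $1$ at $p=1$ and is at most $2n/J$ at $p=1-1/(2n)$. A pilot of size $n$ cannot reliably separate these two values of $p$.

### 3.2 Evaluating Statistical Treatment Rules

A statistical treatment rule $\hat T$ maps the pilot data and the target problem to a feasible allocation, possibly at random. Fix a budget share $b\in(0,1]$.

**Definition 1.** *Uniform regret.* For a family $\mathcal A$ of networks and a class $\mathcal F$ of response functions,

$$\mathcal R_n(\hat T;\mathcal A,\mathcal F)=\sup\ \mathbb E_f\big[L(\hat T;f)-L^*(f)\big].$$

The supremum is over $f\in\mathcal F$, networks in $\mathcal A$ of any size, types, sets $I_0$, budgets $B\ge bJ$ and horizons $\kappa\le\infty$. The minimax regret $\mathcal R_n^*(\mathcal A,\mathcal F)$ is the infimum of this quantity over rules.

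## 4 Latent Space Representation of the Network

**Assumption 1.** *Latent lattice.* The units occupy distinct points of $\mathbb Z^d$. Two units are linked only if their sup-norm distance is at most a fixed integer $\bar\rho\ge1$.

Let $\mathcal A_d$ be the family of such networks with degrees at most $\Delta$. Ananth (2021) also requires all pairs within distance $\bar\rho$ to be linked. My upper bounds do not need this, and the lattice networks in my lower bounds satisfy it. The planner does not need to know the positions.

Given a tiling of $\mathbb Z^d$ by cubes of side $\ell$, let $Z_\ell$ be the set of units with a neighbor in another cube.

**Lemma 1.** *Cheap borders.* Under Assumption 1:

(a) If the tiling is shifted uniformly at random, then $\mathbb E|Z_\ell|\le2d\bar\rho J/\ell$.

(b) For every integer $w\ge0$, there is a partition of $V$ into cells $U_c$ of at most $(C(w+1)/b)^d$ units each, with $\sum_c|(\partial U_c)^w|\le bJ/2$. Here $C$ depends only on $d$ and $\bar\rho$.

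### 4.1 Alternate Framework: General Families of Networks

**Definition 2.** A family is *hereditary* if it is closed under deleting units.

It is *hyperfinite* if for each $\epsilon>0$ there is an $s$ such that every member can be cut into components of at most $s$ units by deleting at most $\epsilon J$ units.

It *contains expanders* if, for some $\alpha>0$, it has arbitrarily large members in which $|\partial U|\ge\alpha|U|$ whenever $|U|\le J/2$.

Lattice networks and planar networks of bounded degree are hyperfinite. Large random 3-regular networks are typically expanders.

## 5 Model of Spillovers

**Assumption 2.** *Monotone threshold contagion.* The response $f(x,t,k)\in[0,1]$ is defined for $0\le k\le\Delta$, is nondecreasing in $k$, and satisfies $f(x,1,k)\le f(x,0,k)$. Write $f_j(t,k)=f(X_j,t,k)$. Units have independent thresholds $\theta_j$, uniform on $(0,1]$, and

$$I_{s+1}=I_s\cup\{j:\theta_j\le f_j(T_j,|N_j\cap I_s|)\}.$$

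Each infected unit exposes its neighbors once, and $f(x,t,k)$ is the probability of being infected after $k$ exposures. The value at $k=0$ allows introductions from outside.

The Reed–Frost SIR model is the case $f(x,t,k)=1-(1-\beta(x,t))^k$. The assumption also covers unobserved differences in susceptibility, all-or-nothing vaccines, and contagions that need repeated exposure.

Ananth (2021, equation 31) uses a different law, in which the risk in a period is at most the fraction of neighbors who are currently infectious. It is not a special case of Assumption 2. It can be generated by having each unit contact one random neighbor per period. An infection in period $s$ then requires a random walk to avoid backtracking for $s$ steps, which has probability at most $(1-1/\Delta)^{s-1}$. Under that law, outbreaks rarely travel far, and cutting the horizon at $O(\log n)$ periods changes welfare by at most $1/n$. Assumption 2 imposes no such decay.

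**Assumption 3.** *Herd immunity is attainable.* There is a fixed $r\in(0,1)$ such that, with $f(x,1,-1)=0$,

$$f(x,1,k)-f(x,1,k-1)\le\frac r\Delta\,[1-f(x,1,k-1)]\qquad\text{for all }x\text{ and }0\le k\le\Delta.$$

In the Reed–Frost model this says that $\Delta\beta(x,1)\le r$. It does not restrict untreated units. I call the treatment *sterilizing* if $f(x,1,k)=0$ for all $x$ and $k$.

Some results also use the following condition.

**Assumption 4.** *No rare routes.* For a fixed $\underline f>0$, every value of $f$ is either zero or at least $\underline f$.

The proofs use a hypothetical intervention. A *blocked* unit is never infected unless it belongs to $I_0$. Let $L_Z(T;f)$ be the loss when the set $Z$ is blocked free of charge. Let $\tau_j$ be the period in which $j$ is infected.

**Lemma 2.** *Random blocking offsets a proportional error.* Suppose that $f$ and $g$ satisfy Assumption 2 and $(1-\delta)g\le f$. If $Z$ contains each unit independently with probability $\delta$, then $\mathbb E\,L_Z(T;g)\le L(T;f)$.

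**Lemma 3.** *Treated regions stop long chains.* Under Assumptions 2 and 3, if every unit within $u$ links of $j$ is treated, then $\mathbb P(u<\tau_j<\infty)\le r^u$.

## 6 Experiment

### 6.1 Assumptions

**Assumption 5.** *Pilot.* The pilot has $n$ units and degrees at most $\Delta$. It follows Assumption 2 with the same $f$ as the target. Its thresholds are independent of the target and of the pilot's design, which consists of its network, types, initial infections and treatments.

I condition on the design throughout.

**Assumption 6.** *Overlap.* For a fixed $\bar\gamma>0$ and every $(x,t,k)$, at least $\bar\gamma n$ initially susceptible pilot units have type $x$, treatment $t$ and exactly $k$ initially infected neighbors.

Overlap requires a pilot in which initial infections are common. It concerns only immediate neighbors, so it does not become more demanding as the horizon grows.

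My upper bounds use only the first period of the pilot. My minimax lower bounds hold for every design, even if the whole pilot epidemic is observed.

### 6.2 Classes of Response Functions

Let $\mathcal P$ be the class of responses satisfying Assumptions 2 and 3. Let $\mathcal S\subset\mathcal P$ be those with a sterilizing treatment. Let $\mathcal P_+$ and $\mathcal S_+$ be the subclasses that also satisfy Assumption 4.

## 7 Pessimistic Welfare Maximization

Let $\bar Y(x,t,k)$ be the share of the pilot units in cell $(x,t,k)$ who are infected in period 1. Define

$$h(p,q)^2=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2,\qquad\lambda=\frac{\log(4|\mathcal X|(\Delta+1)n)}{\bar\gamma n}.$$

In each cell, let $\bar f$ be the largest $p\in[0,1]$ with $h(\bar Y,p)^2\le\lambda$. If the treatment is known to be sterilizing, reset $\bar f=0$ in the treated cells. If Assumption 4 is maintained, reset $\bar f=0$ wherever $\bar Y=0$.

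**Definition 3.** *Pessimistic rule.*

$$\hat g(x,t,k)=\min_{t'\le t,\ k'\ge k}\bar f(x,t',k'),\qquad\hat T_P\in\arg\min_{|T|\le B}L(T;\hat g).$$

The plug-in rule $\hat T_{EWM}$ is the same rule with $\lambda=0$.

**Lemma 4.** *Regret is at most a change in the optimal value.* Under Assumptions 2, 5 and 6, with probability at least $1-1/n$,

$$f\le\hat g,\qquad h(f,\hat g)\le2\sqrt\lambda\ \text{ in every cell},\qquad L(\hat T_P;f)-L^*(f)\le L^*(\hat g)-L^*(f).$$

If Assumption 4 is maintained, this statement requires $\lambda<\underline f$. On the same event, $(1-\delta_n)\hat g\le f$ then holds with $\delta_n=4\sqrt{\lambda/\underline f}$.

## 8 Results

Constants may depend on $d,\bar\rho,\Delta,r,b,|\mathcal X|,\bar\gamma$ and $\underline f$. They never depend on $n$, $J$, $I_0$ or $\kappa$.

The statistical results maintain Assumptions 5 and 6 and take $n\ge2$. All negative results use $\kappa=\infty$ and assume $|\mathcal X|\ge4$ and $\underline f\le1/4$. Those for $\mathcal A_d$ also assume $\Delta\ge3^d-1$ and $b\le1/6$.

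The key lemma shows that free blocking can be imitated within the original budget.

**Lemma 5.** *The price of blocking.* Let Assumption 2 hold, let $B\ge bJ$, let $T$ be feasible, and let $Z\subseteq V$.

(a) Suppose that the treatment is sterilizing and that $V$ has a partition into cells of at most $s$ units with $\sum_c|\partial U_c|\le bJ/2$. Then

$$L^*(f)\le L_Z(T;f)+\frac{2|Z|}{bJ}+\frac sJ\,1\{Z\ne\emptyset\}.$$

(b) Under Assumptions 1 and 3, for every integer $M\ge2$,

$$L^*(f)\le L_Z(T;f)+C(\log M)^d\Big(\frac{|Z|}J+\frac1M\Big).$$

The first theorem contains no statistics. It gives a modulus of continuity for the optimal loss.

**Theorem 1.** *Continuity of the optimal loss.* Let the network belong to $\mathcal A_d$, let $B\ge bJ$, and let $f\le g$ both belong to $\mathcal P$. Let $0<\delta\le1/2$.

(a) If $(1-\delta)g\le f$, then $L^*(g)-L^*(f)\le C\delta\log^d(1/\delta)$.

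(b) If $h(f,g)^2\le\delta^{d+1}$ in every cell, then $L^*(g)-L^*(f)\le C\delta\log^{d+1}(1/\delta)$.

Part (b) uses optimality at every spatial scale. Under an optimal allocation, firebreaks spaced $\ell$ apart can reduce the loss by only about $1/\ell$, since otherwise the planner would have bought them. The long chains that are most sensitive to the parameters therefore carry little weight.

The second theorem gives the minimax rates.

**Theorem 2.** *Minimax regret on the lattice.* There are $c,C>0$ such that, for all sufficiently large $n$,

$$c\,n^{-1/(d+1)}\le\mathcal R_n^*(\mathcal A_d,\mathcal P)\le\mathcal R_n(\hat T_P;\mathcal A_d,\mathcal P)\le C\,n^{-1/(d+1)}(\log n)^{d+2},$$

$$c\,n^{-1/2}\le\mathcal R_n^*(\mathcal A_d,\mathcal P_+)\le\mathcal R_n(\hat T_P;\mathcal A_d,\mathcal P_+)\le C\,n^{-1/2}(\log n)^{d+1/2}.$$

The third theorem shows why pessimism and some condition on efficacy are needed.

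**Theorem 3.** *Three impossibility results.* For every $n$:

(a) Every estimator of the welfare of a given allocation has worst-case mean absolute error at least $1/4$ over $\mathcal A_d$ and $\mathcal S_+$.

(b) If $d\ge2$, then $\mathcal R_n(\hat T_{EWM};\mathcal A_d,\mathcal S_+)\ge1/30$.

(c) If $d\ge2$ and Assumption 3 is dropped from the definition of $\mathcal P_+$, then the minimax regret on $\mathcal A_d$ is at least $1/16$.

*Running example, continued.* The pilot cannot tell whether the untreated road will be almost entirely infected or almost entirely spared. But one sterilizing dose at the second house makes the question irrelevant. The pessimistic rule buys insurance of this kind, and Lemma 5 shows that it is affordable. EWM fails when its point estimate makes the insurance look worthless.

The fourth theorem identifies the networks on which learning is possible.

**Theorem 4.** *Characterization of learnable networks.* Let $\mathcal A$ be a hereditary family with degrees at most $\Delta$.

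(a) $\mathcal R_n^*(\mathcal A,\mathcal S)\to0$ for every $b>0$ if and only if $\mathcal A$ is hyperfinite.

(b) $\mathcal R_n^*(\mathcal A,\mathcal S_+)\to0$ for every $b>0$ if and only if $\mathcal A$ contains no expanders.

In each case, the pessimistic rule has vanishing uniform regret when the condition holds. When it fails, there are $b,c>0$ such that the minimax regret is at least $c$ for every $n$.

If $\mathcal A$ is hyperfinite, then moreover $\mathcal R_n(\hat T_P;\mathcal A,\mathcal S_+)\le C_{\mathcal A}\sqrt{\log n/n}$.

The fifth theorem shows that the failure in part (b) is confined to a small share of the possible budgets.

**Theorem 5.** *Most budgets on every network.* Let $f\in\mathcal S_+$. Fix any target network with degrees at most $\Delta$, together with its types, initial infections and horizon. The expected regret of $\hat T_P$, averaged over $B\in\{0,\dots,J\}$, is at most $4\sqrt{\lambda/\underline f}+1/n$.

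## 9 Applicability to Continuous Covariates

Theorem 1 also gives a bound in the form familiar from EWM, with no smoothness condition on $f$.

Let $\mathcal X$ be any measurable space. In both villages, let covariates be i.i.d. with a known law, independent of the networks, initial infections and thresholds. Let pilot treatments be independent fair coin flips. In place of Assumption 6, suppose that for each $1\le k\le\Delta$, at least $\bar\gamma n$ susceptible pilot units have exactly $k$ initially infected neighbors.

Let $\Pi$ be a finite class of rules $\pi:\mathcal X\to\{0,1\}$ that has VC dimension $v$ and contains both constant rules. Before seeing the target covariates, the planner chooses a separate $\pi_j\in\Pi$ for each position in the target network. Unit $j$ is treated if $\pi_j(X_j)=1$. The budget holds in expectation: $\sum_j\mathbb E\pi_j(X)\le B$. Write $f(\pi,k)=\mathbb E f(X,\pi(X),k)$.

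**Corollary 1.** In this setting, let Assumptions 1 and 2 hold and let $B\ge bJ$. Suppose that $f(\pi,0)=0$ and $f(\pi,k)\ge\underline f$ for all $\pi\in\Pi$ and $k\ge1$. Suppose also that the averaged response of the rule that always treats satisfies Assumption 3. Then some statistical rule has expected regret, relative to the best feasible element of $\Pi^J$, at most

$$C\sqrt{\frac{v+\log n}{n}}\,(\log n)^d.$$

The constant does not depend on $\mathcal X$, $\Pi$, $J$ or $\kappa$.

## 10 Conclusion

Under the conditions above, a planner can learn how to contain an epidemic that she cannot forecast. What matters is the cost of insuring against her own errors, and the geometry of the target network determines that cost.

Several questions remain. The logarithmic gaps in Theorem 2 are open, and Theorem 4 covers only sterilizing treatments. I have not addressed the computation of the optimal allocation. The model also excludes reinfection, behavioral responses, and effects of the vaccine on infectiousness.

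## Appendix

With the thresholds fixed, induction on $s$ shows that raising responses, unblocking units, or adding units and links can only enlarge each $I_s$. I call this *monotonicity*.

The process depends on $\theta_j$ only through the *resistance*

$$\xi_j=\min\{k:\theta_j\le f_j(T_j,k)\}\in\{0,\dots,\Delta,\infty\}.$$

Resistances are independent, and $\xi_j$ has distribution function $f_j(T_j,\cdot)$.

For use in Corollary 1, the proofs of Lemmas 2, 3 and 5 and of Theorem 1 allow a finite menu of options with costs in $[0,1]$. Option $0$ is free. Option $1$, called treatment, costs one and has the smallest response. The total cost is $|T|$.

### Proof of Lemma 1

Under a uniform shift, the sup-norm ball of radius $R$ around a unit meets more than one cube with probability at most $2dR/\ell$. Taking $R=\bar\rho$ proves (a).

For (b), take $R=(w+1)\bar\rho$ and $\ell=\lceil2^{d+2}dR/b\rceil$. Let the cells be the nonempty sets of units in the cubes. If $j\in(\partial U_c)^w$, then the ball of radius $R$ around $j$ meets both cube $c$ and another cube. The ball meets at most $2^d$ cubes. Hence

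$$\mathbb E\sum_c|(\partial U_c)^w|\le2^d\cdot\frac{2dR}{\ell}\,J\le\frac{bJ}2,$$

and some shift satisfies the bound. ∎

### Proof of Lemma 2

Blocking $j$ is the same as setting $\xi_j=\infty$. After random blocking, the resistances are independent with distribution functions $(1-\delta)g_j(T_j,\cdot)$. So $\mathbb EL_Z(T;g)=L(T;(1-\delta)g)\le L(T;f)$, by monotonicity. ∎

### Proof of Lemma 3

Reveal period 1 at once. In each later period, take the uninfected units in a fixed order. Expose each to its newly infected neighbors one at a time, stopping if it becomes infected.

The $k$-th exposure of unit $i$ succeeds if $\theta_i\le f_i(T_i,k)$. Just before it, all that is known about $\theta_i$ is that $\theta_i>f_i(T_i,k-1)$. If $i$ is treated, the conditional probability of success is therefore at most $r/\Delta$.

A unit with $2\le\tau_i<\infty$ was successfully exposed by a neighbor infected one period earlier. So if $u<\tau_j<\infty$, there is a path $j=j_0,j_1,\dots,j_u$ on which the exposures $j_u\to j_{u-1},\dots,j_1\to j_0$ succeed in that order. Each exposure occurs at most once. For a fixed path, successive conditioning bounds the probability by $(r/\Delta)^u$. There are at most $\Delta^u$ paths. ∎

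### Proof of Lemma 4

First-period outcomes in a cell are independent Bernoulli variables with mean $f(x,t,k)$. Let $\mathrm{kl}$ denote the Bernoulli relative entropy. Chernoff's bound gives $\mathbb P(\mathrm{kl}(\bar Y,f)>\lambda)\le2e^{-\bar\gamma n\lambda}$, and $h^2\le\mathrm{kl}$. With probability at least $1-1/n$, therefore, $h(\bar Y,f)^2\le\lambda$ in every cell.

On this event, $f\le\bar f$ and $h(f,\bar f)\le2\sqrt\lambda$. The resets preserve both facts. In particular, if $\bar Y=0$ then $f\le h(0,f)^2\le\lambda$, so Assumption 4 and $\lambda<\underline f$ force $f=0$.

Since $f$ is monotone, $f\le\hat g\le\bar f$. Hence $h(f,\hat g)\le2\sqrt\lambda$. Monotonicity also gives $L(\hat T_P;f)\le L(\hat T_P;\hat g)=L^*(\hat g)$.

Under Assumption 4, $\hat g=0$ wherever $f=0$. Elsewhere, $\sqrt{\hat g}\le(1+2\sqrt{\lambda/\underline f})\sqrt f$. The last claim follows from $(1+y)^{-2}\ge1-2y$. ∎

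### Proof of Lemma 5

Both parts use one construction. In (a), put $w=0$.

In (b), choose a tiling with $|Z_M|\le2d\bar\rho J/M$ and replace $Z$ by $Z\cup Z_M$. This can only lower $L_Z$, and it changes $|Z|/J$ by $O(1/M)$. Put

$$u=\left\lceil\frac{(d+1)\log M}{\log(1/r)}\right\rceil,\qquad w=2u.$$

Take the partition in Lemma 1(b), whose cells have at most $s\le C(\log M)^d$ units.

In both cases, the cells have at most $s$ units and $\sum_c|(\partial U_c)^w|\le bJ/2$.

**Step 1: finding the doses.** Let $T_1$ agree with $T$, except that it treats all of $Z^w$. Its excess cost $m=(|T_1|-B)^+$ is at most $|Z^w|$. If $m=0$, put $U=\emptyset$.

Otherwise, define the *gain* of a cell as the cost of $T_1$ on $U_c$ minus $|(\partial U_c)^w|$. The gains sum to at least $B+m-bJ/2\ge m+bJ/2$. Order the cells by decreasing gain per unit. Every initial segment then has gain per unit at least $b/2$.

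Let $U$ be the union of the shortest initial segment whose gain is at least $m$. Without its last cell, this segment has fewer than $2m/b$ units. Its gain is nonnegative, and $\partial U$ lies in the union of the boundaries of its cells. Therefore

$$|U|\le\frac{2|Z^w|}b+s\,1\{Z\ne\emptyset\},\qquad|(\partial U)^w|\le|U|.\tag{1}$$

Obtain $T_2$ from $T_1$ by withdrawing treatment on $U$ and then treating all of $(\partial U)^w$. This saves at least $m$, so $T_2$ is feasible.

Put $Z_*=(Z\setminus U)\cup\partial U$. I claim that $T_2$ treats all of $(Z_*)^w$. The only case to check is a unit $j\in U$ within $w$ links of some $z\in Z\setminus U$. A shortest path from $z$ to $j$ meets $\partial U$, so $j\in(\partial U)^w$.

**Step 2: tracing an extra infection.** Using the same thresholds, let $\tau$ be the infection times under $T_2$ with no blocking. Let $\tau'$ be the times under $T$ with $Z$ blocked. Call $j$ *early* if $\tau_j<\tau'_j$. An early unit is not in $I_0$. Any unit infected by the horizon in the first process but not in the second is early.

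Suppose that $j\notin U\cup Z_*$ is early. Then $j$ is not blocked, and its response under $T_2$ is at most its response under $T$. By period $\tau_j-1$, it must therefore have more infected neighbors in the first process than in the second. So it has an early neighbor with a strictly smaller value of $\tau$.

Start from an early unit $i\notin U$ and repeat this step. The times decrease, so the chain must reach $U\cup Z_*$. It cannot enter $U$ without first meeting $\partial U\subseteq Z_*$. This gives a path of early units

$$i=j_0,\ j_1,\dots,\ j_l\in Z_*$$

with strictly decreasing $\tau$, in which $j_0,\dots,j_{l-1}$ lie outside $U\cup Z_*$ and hence outside $Z$.

**Step 3: counting extra infections.** In (a), the unit $j_l$ is treated, is outside $I_0$, and is infected. This is impossible. So all early units lie in $U$, and (1) proves the claim.

In (b), let $i\notin U\cup(Z_*)^w$ be early. Then $l>2u$. Since $Z_M\subseteq Z$, the path stays in the cube of side $M$ that contains $i$.

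The unit $j=j_{l-u}$ has $u<\tau_j<\infty$. Every unit within $u$ links of $j$ lies in $(Z_*)^w$ and so is treated. Lemma 3 and a union bound over the cube show that $i$ is early with probability at most $M^dr^u\le1/M$. Thus

$$L(T_2;f)\le L_Z(T;f)+\frac{2|U|+|Z^w|}J+\frac1M.$$

Finally, use (1), $|Z^w|\le(2w\bar\rho+1)^d|Z|$ and $1\{Z\ne\emptyset\}\le|Z|$. ∎

### Proof of Theorem 1

Let $T$ be optimal for $f$.

**Part (a).** Apply Lemma 5(b) to $g$, with $M=\lceil1/\delta\rceil$ and the random set $Z$ of Lemma 2. Take expectations.

**Part (b).** Let $M$ be the largest power of two not exceeding $1/\delta$. Let $P=C(\log M)^d$ be the factor in Lemma 5(b), enlarged if necessary so that $P\ge1$.

For discrete laws, write $h(\mu,\nu)^2=\sum_y(\sqrt{\mu(y)}-\sqrt{\nu(y)})^2$. The distance $h$ is a metric, $h^2$ is subadditive over products, and $|\sqrt{\mu(E)}-\sqrt{\nu(E)}|\le h(\mu,\nu)$ for every event $E$.

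**Step 1: a dominating law close to the truth.** Fix $j$ and suppress $T_j$. Start from the distribution function $F=f_j$ and go through $k=0,\dots,\Delta$.

If $F(k)<g_j(k)$, rescale the masses on $\{0,\dots,k\}$ proportionally so that they total $g_j(k)$, and rescale the remaining masses to total $1-g_j(k)$. If $F(k)=0$, place the new mass at $k$.

This step weakly raises $F$ everywhere. It moves the law by a distance $h(F(k),g_j(k))\le h(f_j(k),g_j(k))$. The final distribution function $g'_j$ therefore satisfies $g'_j\ge g_j$. Its law is within $(\Delta+1)\delta^{(d+1)/2}$ of the law of $\xi_j$ under $f$.

**Step 2: decomposing the loss by scale.** Take nested tilings with sides $\ell=1,2,4,\dots,M$ and a common uniform shift. Put $Z_{1/2}=V$, so that $Z_\ell\subseteq Z_{\ell/2}$ for every $\ell$.

Let $E_{i,\ell}$ be the event that, under $T$, unit $i$ is infected by the horizon when $Z_\ell$ is blocked but not when $Z_{\ell/2}$ is blocked. Let $a_\ell(f)$ be its probability under $f$, averaged over $i$ and the shift. By monotonicity,

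$$\mathbb EL_{Z_M}(T;f)=\frac{|I_0|}J+\sum_\ell a_\ell(f).$$

The same identity holds for $g'$. Since $T$ is optimal for $f$, Lemma 5(b) and Lemma 1(a) give

$$a_\ell(f)\le L^*(f)-\mathbb EL_{Z_{\ell/2}}(T;f)\le CP/\ell.\tag{2}$$

**Step 3: changing the parameters at each scale.** A unit outside $Z_\ell$ has all its neighbors in its own cube. So, given the shift, $E_{i,\ell}$ depends only on the at most $\ell^d$ resistances in the cube of $i$. Their joint laws under $f$ and $g'$ are within distance $\eta_\ell$, where $\eta_\ell^2=(\Delta+1)^2\ell^d\delta^{d+1}$.

By Jensen's inequality, (2) and $\ell\le1/\delta$,

$$a_\ell(g')-a_\ell(f)\le2\eta_\ell\sqrt{a_\ell(f)}+\eta_\ell^2\le C\big(\sqrt{P\ell^{d-1}\delta^{d+1}}+\ell^d\delta^{d+1}\big)\le C\sqrt P\,\delta.$$

There are $1+\log_2M$ scales. Applying Lemma 5(b) to $g$ and using $g\le g'$ now gives

$$L^*(g)\le\mathbb EL_{Z_M}(T;g')+CP\delta\le\mathbb EL_{Z_M}(T;f)+C\sqrt P\,\delta\log M+CP\delta.$$

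The first term on the right is at most $L(T;f)=L^*(f)$. ∎

### Conventions for the Lower Bounds

I use the standard two-point argument. Suppose that two responses give pilot laws within total variation distance $1/2$. Suppose also that, for every allocation, the two regrets sum to at least $\epsilon$. Integrating against the common part of the two laws shows that every rule has expected regret at least $\epsilon/4$ under one of the responses.

The total variation condition holds whenever the two responses give each unit the same resistance outside a set of thresholds of measure $1/(2n)$.

A type has *susceptibility* $p$ if its untreated response is $0$ at $k=0$ and $p$ at every $k\ge1$. Type $\mathsf o$ has susceptibility $1$. Type $\mathsf s$ has untreated response $1$ at every $k\ge0$. Types $\mathsf a$ and $\mathsf a'$ are specified in each construction.

The *swapped pair* consists of the two responses in which one of $\mathsf a,\mathsf a'$ has susceptibility $1$ and the other has susceptibility $1-1/(2n)$.

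The treatment is sterilizing unless I say otherwise. Lattice networks are described with $\bar\rho=1$, with all pairs at sup-norm distance one linked. For general $\bar\rho$, multiply the positions by $\bar\rho$.

### Proof of Theorem 2

**Upper bounds.** On the event in Lemma 4, $|\hat g-f|\le4\sqrt\lambda$. Assumption 3 gives $1-f(x,1,k)\ge(1-r/\Delta)^{\Delta+1}$. So, for large $n$, $\hat g$ satisfies Assumption 3 with $(1+r)/2$ in place of $r$.

For $\mathcal P$, apply Theorem 1(b) with $\delta=(4\lambda)^{1/(d+1)}$. For $\mathcal P_+$, apply Theorem 1(a) with $\delta=\delta_n$. The complementary event contributes at most $1/n$.

**Lower bound for $\mathcal P_+$.** Take one dose and two isolated units of types $\mathsf a$ and $\mathsf a'$. Their untreated responses are constant in $k$. They equal $1/2+\epsilon$ and $1/2-\epsilon$, in one order or the other, where $\epsilon=1/(8\sqrt n)$.

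The relative entropy between the pilot laws is at most $16n\epsilon^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. The two regrets of any allocation sum to at least $\epsilon$.

**Lower bound for $\mathcal P$.** Put $\sigma=n^{-1/(d+1)}$. Take a box $\{1,\dots,M\}^d$ of $N=M^d$ units of type $\mathsf a$, together with $N$ isolated units of type $\mathsf s$. Let $B=N$ and $I_0=\emptyset$.

Type $\mathsf a$ has untreated response $1$ for $k\ge1$. Its response at $k=0$ is $0$ in state 0 and $1/(2n)$ in state 1.

In state 0, the optimal loss is zero. An allocation with $yN$ doses in the box has regret at least $y/2$.

In state 1, treat the box units that have a coordinate divisible by $\ell=\lceil1/\sigma\rceil$, and give the remaining doses to isolated units. This shows that the optimal loss is at most $d/\ell+\ell^d/(2n)\le C_0\sigma$, where $C_0$ depends only on $d$.

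Fix a small $\epsilon>0$ and take $M\ge1/(\epsilon\sigma)$. Consider an allocation with $y\le\epsilon\sigma$.

By the Loomis–Whitney inequality, at least $2d|K|^{1-1/d}$ nearest-neighbor edges leave any finite nonempty $K\subset\mathbb Z^d$. If $K$ is a component of the untreated part of the box, each such edge ends at a treated unit or leaves the box. Write $K_j$ for the component of $j$. Then

$$\sum_{j\text{ untreated in the box}}|K_j|^{-1/d}=\sum_K|K|^{1-1/d}\le yN+M^{d-1}\le2\epsilon\sigma N.$$

By Markov's inequality, at least $N/2$ units lie in untreated components of size at least $(8\epsilon\sigma)^{-d}$.

In state 1, each such component is entirely infected with probability at least $1-\exp(-\tfrac12(8\epsilon)^{-d}\sigma)$. For large $n$, the loss is therefore at least $(8\epsilon)^{-d}\sigma/16$. This exceeds $(C_0+1)\sigma$ if $\epsilon$ was chosen small enough.

Every allocation thus has regret at least $\epsilon\sigma/2$ in one of the two states. ∎

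### Proof of Theorem 3

**Part (a).** Use the road with no treatment and susceptibility $1$ or $1-1/(2n)$. The two losses differ by at least $1-2n/J$. Apply the two-point argument to absolute error and let $J\to\infty$.

**Part (b).** Let type $\mathsf a$ have susceptibility $1/2$. Let $\hat f$ be the estimate used by EWM. It is exact for type $\mathsf o$, for treated units, and at $k=0$.

With probability at least $1/4$, $\bar Y(\mathsf a,0,\Delta)<1/2$. On this event, $\hat f(\mathsf a,0,k)\le\frac12-\frac1{2n}$ for every $k$.

*The network.* Fix a large integer $m$. A *track* has three parts, from left to right:

1. an initially infected unit;
2. a row of $2m$ units of type $\mathsf a$;
3. a strip of height $m$ with $2^m+1$ columns, whose types alternate $\mathsf o,\mathsf a,\dots,\mathsf o$.

Stack $4^{m+1}$ tracks with empty rows between them. Join their right ends by a column of type $\mathsf o$, the *collector*, which extends one row above the top track. Let $N$ be the number of units so far. Extend the collector upward by a *tail* of $N$ units of type $\mathsf o$. These $2N$ units form the main component.

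Add $N$ separate short rows, each with one initially infected unit followed by three units of type $\mathsf o$. Then $J=6N$. Take $B=N$.

*The EWM allocation.* Work on the event above and compute under $\hat f$. A single untreated track, taken in isolation, has at most

$$1+4^{-m}m(2^m+1)\le2$$

expected new infections.

A column of type $\mathsf a$ stops the infection if all its thresholds exceed $\frac12-\frac1{2n}$. This has probability $2^{-m}(1+1/n)^m$, and each track has $2^{m-1}$ such columns. So the collector is reached with probability at most

$$q=4^{m+1}\exp\big(-\tfrac12(1+1/n)^m\big).$$

Since $N=O(m8^m)$, I can choose $m$ so that $2Nq<1$.

Until the collector is reached, the tracks evolve as they would in isolation. Placing $l\ge1$ doses in the main component touches at most $l$ tracks, so it prevents at most $2l+2Nq<3l$ estimated infections. It also leaves at least $l$ short rows without a dose, which costs $3l$ infections. Hence EWM places no dose in the main component.

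*The true regret.* Under the truth, a track is crossed with probability at least $4^{-m}(1-2^{-m})^{2^{m-1}}\ge4^{-m}/2$. So the tail is infected with probability at least $1-e^{-2}$.

Moving one dose to the first unit of the tail prevents at least $(1-e^{-2})N-3$ expected infections on net. The expected regret is therefore at least

$$\frac14\cdot\frac{(1-e^{-2})N-3}{6N},$$

which exceeds $1/30$ for large $m$.

**Part (c).** Take two components. Each has an initially infected unit, followed by a row of $\ell$ units and then a row of $N$ units of type $\mathsf o$. The first row has type $\mathsf a$ in one component and type $\mathsf a'$ in the other. Alongside each row of type $\mathsf o$, place $N$ units of a fourth type with susceptibility $1$.

The treatment is sterilizing for the fourth type and has no effect on the others. Take $B=N$ and use the swapped pair. Let $\ell/n\to\infty$ and $N/\ell\to\infty$.

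In each state, one component contributes $o(1)$ to the loss. The other is entirely infected, apart from its treated units of the fourth type. The optimum treats all $N$ of these units. Any allocation treats at most $N$ such units across both components, so its two regrets sum to at least $N/J-o(1)=1/4-o(1)$. ∎

### A Lemma on Containment

The lower bounds in Theorem 4 use the fact that, in an expanding network, well-separated sources cannot share doses.

**Lemma 6.** Let $G$ have degrees at most $\Delta$, and suppose that $|\partial U|\ge\alpha|U|$ whenever $|U|\le K$, where $0<\alpha\le1$. Let $R\ge8\Delta/\alpha$ be an even integer. Let $D$ be a set of units, and let $S$ be a set of *sources* outside $D$ at pairwise distance at least $R$.

Suppose that $|W|\ge2\Delta|D|/\alpha$ for every connected set $W$ in $G-D$ that has a neighbor in $D$ and either contains two sources or is the whole component of a source.

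Given a set $T$ disjoint from $D$, call a source *contained* if it lies in $T$ or in a component of $G-D-T$ with at most $K$ units. Then at most $|T|$ sources are contained.

*Proof.* Take the union of three sets: $S\cap T$, the components of size at most $K$ that hold a source, and the neighbors of those components in $T$. Let $W$ be a connected component of this union, and let it hold $m\ge1$ sources. It suffices to show that $|T\cap W|\ge m$.

Apply the expansion inequality to each small component in $W$. Its boundary lies in $(T\cap W)\cup D$, and each unit borders at most $\Delta$ components. Summing gives

$$\alpha|W|\le2\Delta|T\cap W|+\Delta|D|\,1\{W\text{ has a neighbor in }D\}.$$

If $T\cap W=\emptyset$, then $W$ is the whole component of a source in $G-D$. In that case, and also when $m\ge2$, the last term is at most $\alpha|W|/2$. Hence $|T\cap W|\ge\alpha|W|/(4\Delta)$. This rules out $T\cap W=\emptyset$ and so settles the case $m=1$.

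If $m\ge2$, each source starts a path of $R/2$ units in $W$, and these paths are disjoint. Thus $|W|\ge mR/2$, which gives $|T\cap W|\ge m$. ∎

### Proof of Theorem 4

**Sufficiency.** For a network $G$, let $s(G)$ be the smallest cell size allowed in Lemma 5(a). Suppose that deleting a set $Z$ leaves components of at most $s\ge1$ units. These components and the singletons of $Z$ form a partition with total boundary at most $2\Delta|Z|$. So $s(G)\le s$ if $|Z|\le bJ/(4\Delta)$. In particular, $s(G)$ is bounded on a hyperfinite family.

Work on the event in Lemma 4, and let $T$ be optimal for $f$.

*Part (a).* A unit's resistance differs between $f$ and $\hat g$ with probability at most $\eta=4(\Delta+1)\sqrt\lambda$. So $L^*(\hat g)-L^*(f)\le J\eta$.

Given $\epsilon>0$, choose $Z$ with $|Z|\le\epsilon J$ whose deletion leaves components of at most $s_\epsilon$ units. Then $L_Z(T;\hat g)\le L(T;f)+s_\epsilon\eta$. By Lemma 5(a),

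$$L^*(\hat g)-L^*(f)\le\min\{J\eta,\ s_\epsilon\eta+2\epsilon/b+s(G)/J\}.$$

Take the supremum over $G$. Then let $n\to\infty$, and finally $\epsilon\to0$.

*Part (b).* Lemmas 2 and 5(a) give

$$L^*(\hat g)-L^*(f)\le2\delta_n/b+s(G)\min\{\delta_n,1/J\}.$$

This proves the stated rate for hyperfinite families. Since $s(G)\le J$, it also proves convergence whenever $s(G)/J\to0$ uniformly as $J\to\infty$. I now show that this holds if $\mathcal A$ contains no expanders.

Fix $\epsilon\in(0,1)$, and choose $\alpha$ with $\alpha(1+\log_2(1/\epsilon))\le b/(4\Delta)$. Every sufficiently large member of $\mathcal A$ has a nonempty set $U$, holding at most half its units, with $|\partial U|<\alpha|U|$.

Take $J$ large. While some piece has more than $\epsilon J$ units, find such a set $U$ in it, delete $\partial U$, and make $U$ a separate piece. Charge $\alpha$ to each unit of $U$. A unit is charged only when its piece at least halves, which happens at most $1+\log_2(1/\epsilon)$ times. So at most $bJ/(4\Delta)$ units are deleted, and $s(G)\le\epsilon J$.

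**Necessity in (a).** Suppose that for every $\alpha>0$ there is a $K$ such that every nonempty member has a nonempty set $U$ with $|U|\le K$ and $|\partial U|<\alpha|U|$. Repeatedly removing $U\cup\partial U$ shows that the family is hyperfinite.

If $\mathcal A$ is not hyperfinite, there is therefore an $\alpha\in(0,1]$ such that, for every $K$, some nonempty $G\in\mathcal A$ satisfies the expansion hypothesis of Lemma 6. Necessarily $J>K$.

Fix $R$ as in that lemma. A maximal set of units at pairwise distance at least $R$ has at least $J\Delta^{-R}$ elements. Put $b=\Delta^{-R}/4$ and take $K\ge8n/b$. I can then choose $2B$ such sources with $B\ge bJ$.

Give half the sources type $\mathsf a$ and half type $\mathsf a'$. All other units have type $\mathsf o$, and $I_0=\emptyset$. Both source types have untreated response $1$ for $k\ge1$. In each of two states, one source type has response $1/(2n)$ at $k=0$ and the other has response $0$. The optimal loss is zero in both states.

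By Lemma 6 with $D=\emptyset$, any allocation leaves at least $B/2$ sources of one type uncontained. They lie in at most $J/K$ untreated components. Components with fewer than $2n$ of these sources hold at most $2nJ/K\le B/4$ of them in total.

In the state where this type is active, each remaining component is entirely infected with probability at least $1-e^{-1}>1/2$. The loss is then at least $B/(8J)\ge b/8$. The two-point argument gives minimax regret at least $b/32$.

**Necessity in (b).** Let $G\in\mathcal A$ be an expander with $N$ units and constant $\alpha\le1$. It is connected, and its diameter tends to infinity with $N$. Fix $R$ as in Lemma 6. Fix a large integer $\ell$, and put

$$R'=R+4\Delta(\Delta+1)(\ell+1)/\alpha.$$

*The network.* For large $N$, there is a shortest path $u_0,\dots,u_\Lambda$ with $\Lambda=2\ell+2+\lceil R'\rceil$. Put

$$P=\{u_0,\dots,u_\ell\},\quad P'=\{u_{\Lambda-\ell},\dots,u_\Lambda\},\quad z=u_{\ell+1},\quad z'=u_{\Lambda-\ell-1}.$$

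Delete the neighbors of $P\cup P'$ that are not on the shortest path. The result is the target network, which belongs to $\mathcal A$. In it, $P$ and $P'$ are pendant paths attached at $z$ and $z'$.

Let $D$ consist of $P$, $P'$ and the deleted units, so that $|D|\le2(\Delta+1)(\ell+1)$. Among the units farther than $R'+2$ from the shortest path in $G$, let $S_0$ be a maximal set at pairwise distance at least $R$. Then $|S_0|\ge bN$ for large $N$, where $b=\Delta^{-R}/2$.

Lemma 6 applies with $K=N/2$ and $S=S_0\cup\{z,z'\}$. Indeed, any set $W$ in its hypothesis either joins a unit of $S_0$ to a neighbor of $D$, or contains both $z$ and $z'$. Either way, $|W|\ge R'\ge2\Delta|D|/\alpha$.

*The decision problem.* Let $I_0=\{u_0,u_\Lambda\}$. Give $P$, $P'$ and $S_0$ the types $\mathsf a$, $\mathsf a'$ and $\mathsf s$ respectively. All other units have type $\mathsf o$. Use the swapped pair and take $B=|S_0|+1$.

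A planner who knows the state can treat $S_0$ and whichever of $z,z'$ is attached to the path with susceptibility $1$. Her loss is at most $2(\ell+1)/J+e^{-\ell/(2n)}$.

Now take any allocation. Move any doses on $P$ to $z$, and any doses on $P'$ to $z'$. There are $B+1$ sources, so by Lemma 6 one of them is not contained. If it is $z$ or $z'$, its pendant path was untreated in the original allocation.

In at least one state, therefore, this source is certainly infected under the original allocation. So is its component, which has more than $N/2\ge J/2$ units.

Let $N\to\infty$ and then $\ell\to\infty$. The two-point argument gives minimax regret at least $1/8$. ∎

### Proof of Theorem 5

The claim is trivial if $\delta_n\ge1$. Otherwise, work on the event in Lemma 4. Let $\phi(B)$ be the optimal loss under $\hat g$ with budget $B$. This is a nonincreasing function of $B\ge0$ with values in $[0,1]$.

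For a sterilizing treatment, treating a set is the same as blocking it. With $Z$ as in Lemma 2, $\mathbb E\phi(B+|Z|)$ is therefore at most the optimal loss under $f$ with budget $B$. So the regret at budget $B$ is at most $\mathbb E[\phi(B)-\phi(B+|Z|)]$.

For each integer $m\ge0$, telescoping gives $\sum_{B=0}^J[\phi(B)-\phi(B+m)]\le m$. The average regret is thus at most $\mathbb E|Z|/(J+1)\le\delta_n$. The complementary event adds at most $1/n$. ∎

### Proof of Corollary 1

After averaging over target covariates, resistances are independent with distribution functions $f(\pi_j,\cdot)$. This is the menu model, in which option $\pi$ costs $\mathbb E\pi(X)$.

Let $Y_i$ indicate infection in the first period of the pilot. For $k\ge1$, average $2Y_i1\{T_i=\pi(X_i)\}$ over the susceptible pilot units with $k$ initially infected neighbors. Call the result $\bar Y(\pi,k)$. It is a mean of at least $\bar\gamma n$ i.i.d. bounded terms with expectation $f(\pi,k)$.

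Its largest error over $\Pi$ has expectation at most $C\sqrt{v/n}$ (Kitagawa and Tetenov 2018, Lemmas A.1 and A.4). By the bounded differences inequality, with probability at least $1-1/n$, all errors are at most $\epsilon=C\sqrt{(v+\log n)/n}$.

Put $g(\pi,0)=0$. For $k\ge1$, put

$$g(\pi,k)=\min\Big\{1,\ \min_{k'\ge k}\bar Y(\pi,k')+\epsilon\Big\}.$$

Then lower the response of the rule that always treats to $\min_\pi g(\pi,k)$. Choose a feasible element of $\Pi^J$ that minimizes the loss under $g$.

On the event above, $f\le g\le f+2\epsilon$. Hence $(1-\delta)g\le f$ with $\delta=2\epsilon/\underline f$, and the regret is at most $L^*(g)-L^*(f)$.

If $\epsilon$ is below a suitable constant, $g$ satisfies Assumption 3 with $(1+r)/2$ in place of $r$, and Theorem 1(a) gives the result. Otherwise the bound is trivial. ∎
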